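# MATCHING BOUNDS FOR THE PARALLEL COST OF PRECONDITIONED EIGENSPACE COMPUTATION

Claude

*Autonomous unpublished manuscript*

We study the cost of computing the invariant subspace of the $s$ smallest eigenvalues of a symmetric positive definite operator $A$, when $A$ and a preconditioner $B$ can only be applied to vectors. Cost is the number of rounds of $p$ simultaneous products, in exact arithmetic. For every placement of the wanted eigenvalues below a gap, including clusters and multiplicities, we determine up to absolute constants the worst-case cost of improving a subspace from accuracy $\epsilon$ to accuracy $\epsilon^2$. Here $\epsilon$ must lie below a threshold that involves neither the dimension nor the separation of the wanted eigenvalues. The upper bound comes from a recurrence in which each application of $B$ serves many eigenvectors. The lower bound holds for all adaptive randomized algorithms when the admissible reduction factor $\gamma$ of $I-BA$ is at least $1/10$. For simple eigenvalues and a relative gap of at most $\gamma/2$, we also determine the asymptotic cost without an initial subspace. In that cost, the logarithm of the dimension is not multiplied by $s$.

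## 1. Introduction.

Let $A$ and $B$ be symmetric positive definite operators on a real inner product space $V$ of dimension $N$. Suppose that, for some $\gamma\in(0,1)$,

$$(1-\gamma)(Av,v)\le (BAv,Av)\le(1+\gamma)(Av,v)\quad\text{for all }v\in V, \tag{1.1}$$

and put $\kappa=(1+\gamma)/(1-\gamma)$. The eigenvalues of $A$, repeated according to multiplicity, are assumed to satisfy

$$\lambda_1\le\dots\le\lambda_s<\Lambda\le\lambda_{s+1}$$

for a known number $\Lambda$. We seek the span $V_s$ of the first $s$ eigenvectors. Write $g_i=1-\lambda_i/\Lambda$ and $g=g_s$. For a tolerance $\epsilon$, write $L=\log(1/\epsilon)$.

Bramble, Knyazev and Pasciak [1] proposed a parallel method for this problem that applies $B$ to $s$ Ritz residuals in each step. They proved local convergence at a rate independent of $N$. Their hypotheses involve the separation of the wanted eigenvalues, although their experiments showed little sensitivity to it. This raises three questions about the problem itself. Must every eigenvector have its own applications of $B$? How does the necessary work depend on the separation? How much can parallel computation gain?

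Later work gave sharp one-step estimates [7] and cluster robust estimates [13], [20]. Conjugate gradient acceleration was developed in [6], and an accelerated rate for one eigenpair is proved in [17]. Even at the conjugate gradient rate, a block method spends of order $s\sqrt{\kappa/g}\,L$ products when all $g_i$ are comparable.

When $A^{-1}$ is available, one Lanczos sequence approximates many eigenvectors, at a price that depends logarithmically on their separation [15], [10], [9]. Replacing $A^{-1}$ by accurate inner iterations multiplies the cost by up to $\sqrt\kappa L$. Applying $B$ directly meets a different obstacle: the operators $B(A-\lambda_i)$ do not share their Krylov spaces. This obstacle is well known for shifted linear systems [4], [19]. Without preconditioning, such systems can be combined even when their right hand sides differ [12].

Lower bounds for matrix-vector algorithms go back to [11]. Bounds for randomized algorithms are known for eigenvector computation on a particular random matrix model [18], and for one linear system [3], [16]. We know of no earlier matching bounds for several eigenvectors with a preconditioner and prescribed eigenvalues.

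For $\gamma\ge1/10$ and small $\epsilon$, we prove that doubling the number of correct digits of an $\epsilon$-accurate subspace takes

$$\Theta\Big(\sqrt\kappa\,\Big[\frac{L}{\sqrt g}+\frac{sL+D}{p}\Big]\Big)$$

rounds of $p$ products. The quantity $D$, defined in (2.5), is an explicit truncated logarithmic potential of the wanted eigenvalues. It ranges from $L/\sqrt g$ to $sL/\sqrt g$. The three terms are the sequential cost of the hardest eigenvector, the cost of $s$ linear solves with $A$, and the cost of telling the eigenvectors apart. Theorem 2.3 treats the problem without an initial subspace, asymptotically and for simple eigenvalues.

Our recurrence starts a short inner iteration from an extrapolated guess, a device familiar from molecular dynamics [8]. We choose the extrapolation so that the error of the preconditioner cancels at the wanted eigenvalues. The lower bound uses a random rotation, in the spirit of the Krylov simulation arguments of [2], [16], and the factorization of matrix inner functions [14].

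Section 2 describes the algorithm and states the results. Section 3 analyzes the recurrence. Sections 4 and 5 prove the upper and lower bounds. We do not optimize constants, study rounding errors or report experiments.

## 2. The subspace correction algorithm.

Let $\|\cdot\|_A$ be the energy norm. For a subspace $\tilde V$, put $\theta(\tilde V)=\|\tilde Q-Q_s\|_A$, where $\tilde Q$ and $Q_s$ are the $A$-orthogonal projectors onto $\tilde V$ and $V_s$. The letters $c$ and $C$ denote positive absolute constants.

Given $V^0$ of dimension $s$, we compute its Ritz pairs $(\tilde\lambda_i,\tilde v_i)$, with $\|\tilde v_i\|_A=1$. Let $W$ be the $A$-orthogonal complement of $V^0$. We compute approximations $\tilde x_i\in W$ to the solutions $x_i\in W$ of

$$((A-\tilde\lambda_i)x_i,w)=-((A-\tilde\lambda_i)\tilde v_i,w)\quad\text{for all }w\in W, \tag{2.1}$$

and return

$$V^1=\operatorname{span}\{\tilde v_1+\tilde x_1,\dots,\tilde v_s+\tilde x_s\}. \tag{2.2}$$

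This is a standard Newton-type correction. After a change of notation, (2.1) has the form

$$(A-\lambda_i)x_i=b_i,\quad i=1,\dots,s,\qquad A\ge\Lambda I,\quad 0<\lambda_1\le\dots\le\lambda_s<\Lambda. \tag{2.3}$$

We divide these systems into batches. Each batch is served by one sequence

$$\hat y_n=-\sum_{m=1}^n u_my_{n-m},\qquad y_n=\hat y_n-\tilde B\big(A\hat y_n-\Lambda(2y_{n-1}-y_{n-2})-r_n\big), \tag{2.4}$$

with $y_n=0$ for $n<0$. Here $\tilde B$ is a Chebyshev improvement of $B$, the $u_m$ are scalars, and $r_n$ is a linear combination of the $b_i$. Each $\tilde x_i$ is a linear combination of the $y_n$. The coefficients and batches are specified in Section 3.

A *round* consists of at most $p$ products of $A$ or $B$ with vectors, which may depend arbitrarily on earlier rounds. Other computation is not counted. For $x,y>0$ put

$$d(x,y)=\frac{|x-y|}{x+y},\qquad k(x,y)=\min\Big\{L,\ \log\frac1{d(x,y)}\Big\},$$

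so that $k(x,x)=L$. With $\mu_i=\sqrt{g_i}$, define

$$D=\max_{1\le i\le s}\frac1{\mu_i}\sum_{j=1}^s k(\mu_i,\mu_j),\qquad \Phi_p=\sqrt\kappa\Big(\frac L{\sqrt g}+\frac{sL+D}p\Big). \tag{2.5}$$

Our accuracy assumption is

$$\epsilon\le\omega^{-C_0},\qquad \omega=\frac{2s\kappa\Lambda}{g\lambda_1}, \tag{2.6}$$

where $C_0$ is a sufficiently large absolute constant. We use (2.6) without comment to absorb absolute constants and fixed powers of $\omega$.

**Theorem 2.1.** *Let $p\ge1$ and assume (2.6). Consider all problems $(V,A,B,V^0)$ that have the given eigenvalues $\lambda_1,\dots,\lambda_s$ and satisfy $\lambda_{s+1}\ge\Lambda$, (1.1) and $\theta(V^0)\le\epsilon$.*

*(a) The algorithm above returns $V^1$ with $\theta(V^1)\le\epsilon^2$ in at most $C\Phi_p$ rounds. It is deterministic, and its only parameters are $s,p,\gamma,\Lambda,\epsilon$.*

*(b) Let $\gamma\ge1/10$. Suppose that a randomized algorithm uses at most $R$ rounds and, on each such problem, returns a subspace with $\theta\le\epsilon^2$ with probability at least $1/2$. Then $R\ge c\Phi_p$. This holds even if $B$ and $\lambda_1,\dots,\lambda_s$ are given explicitly.*

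*Remark 2.1.* Since $D\le sL/\sqrt g$, the optimal number of rounds for $p\ge s$ is of order $\sqrt{\kappa/g}\,L$, whatever the separation. The same order is already reached with $p_*=\sqrt g\,(s+D/L)$ products per round. Up to constants, the speedup is linear for $p\le p_*$ and stops there.

*Remark 2.2.* If the $g_i$ are equally spaced in $[g,2g]$, then $d(\mu_i,\mu_j)$ is of order $|i-j|/s$, and $D$ is of order $(s+L)/\sqrt g$. The optimal number of products is then of order

$$\sqrt\kappa\,\big(sL+(s+L)/\sqrt g\big).$$

By (b), a method that performs $s$ products in every round needs at least $c\sqrt\kappa\,sL/\sqrt g$ products. For an eigenvalue of multiplicity $s$ we have $D=sL/\sqrt g$, and the larger count is optimal.

Theorem 2.1 rests on the corresponding result for linear systems.

**Theorem 2.2.** *Assume (1.1) and (2.6). The systems (2.3) can be solved with $\|\tilde x_i-x_i\|_A\le\epsilon\|x_i\|_A$ for all $i$ in $C\Phi_p$ rounds. If $\gamma\ge1/10$, every randomized algorithm that does so with probability at least $1/2$ needs $c\Phi_p$ rounds in the worst case.*

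In the next two statements the data $\gamma,\Lambda,\lambda_1,\dots,\lambda_s,p$ are fixed. The meaning of "sufficiently small" and the length of a start-up phase may depend on these data and on $\theta_0$. The constants $c$ and $C$ remain absolute.

**Corollary 2.1.** *Let $\gamma\ge1/10$ and $0<\theta_0<1$, and let $m_i$ be the multiplicity of $\lambda_i$. For sufficiently small $\epsilon$, the optimal worst-case number of rounds for passing from $\theta\le\theta_0$ to $\theta\le\epsilon$ lies between $c$ and $C$ times*

$$\sqrt\kappa\Big(\frac1{\sqrt g}+\frac1p\Big[s+\max_i\frac{m_i}{\sqrt{g_i}}\Big]\Big)L.$$

**Theorem 2.3.** *Let $\gamma\ge1/10$, $g\le\gamma/2$ and $\lambda_1<\dots<\lambda_s$. Let $\epsilon$ be sufficiently small and $N\ge L^4$. Consider randomized algorithms that receive no initial subspace and reach $\theta\le\epsilon$ with probability at least $1/2$ on every problem with these data and dimension at most $N$. The optimal number of rounds lies between $c$ and $C$ times*

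$$\sqrt\kappa\Big(\frac{\log(N/\epsilon)}{\sqrt g}+\frac sp\log\frac1\epsilon\Big).$$

## 3. Properties of the recurrence.

This section concerns (2.3). Norms and inner products are those of the energy inner product, extended to complex vectors. Put $M=\Lambda A^{-1}$ and $f_i=A^{-1}b_i$. Then $0<M\le I$ and

$$(I-M+\mu_i^2M)x_i=f_i. \tag{3.1}$$

We discard zero right hand sides. We scale the others, using one product each, so that $b_i$ and $Bb_i$ have inner product one in the original inner product of $V$. By (1.1), $\|f_i\|\le\sqrt\kappa$ and $\|x_i\|\ge\|f_i\|\ge1/2$.

We treat here only the indices with $\mu_i\le1/2$. To separate coincident shifts, define the *nodes*

$$\tau_i=\mu_i\exp(-i\epsilon^3).$$

The $\mu_i$ are nonincreasing and $d(x,y)=\tanh(|\log(x/y)|/2)$. Hence, for $i\ne j$,

$$\mu_i/2\le\tau_i\le\mu_i\le\tau_i+\epsilon^2,\qquad d(\tau_i,\tau_j)\ge\max\{d(\mu_i,\mu_j),\epsilon^4\}. \tag{3.2}$$

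The *height* of a set $X$ of indices is

$$H(X)=\max_{i\in X}\frac1{\tau_i}\sum_{j\in X}k(\tau_i,\tau_j).$$

By (3.2), $H(X)\le2D$. A *batch* is a set $X$ together with a finite multiset $Z\subset(0,1/2]$ such that

$$\sum_{z\in Z,\ \tau_i/2\le z\le2\tau_i}k(\tau_i,z)\ge4L\quad\text{for all }i\in X. \tag{3.3}$$

Its *width* is $w=\sum_{z\in Z}z$.

For $0<z\le1/2$ let

$$\beta_z(t)=\frac{1-z-t}{1-(1-z)t}.$$

This function has modulus at most one in the unit disc. For $0<\tau\le1/2$,

$$d(\tau,z)\le|\beta_z(1-\tau)|=\frac{|\tau-z|}{\tau+z-\tau z}\le\tfrac43d(\tau,z). \tag{3.4}$$

The coefficients in (2.4) are defined by

$$u(t)=\sum_{m\ge0}u_mt^m=(1-t)^3\prod_{z\in Z}\frac{\beta_z(t)}{1-z},$$

$$\sum_{n\ge0}r_nt^n=\sum_{i\in X}\ell_i(t)b_i,\qquad \ell_i=\prod_{j\in X,\,j\ne i}\beta_{\tau_j}.$$

Note that $u_0=1$. We let $\tilde B$ be the approximate inverse given by the Chebyshev iteration for $A$ with preconditioner $B$, with enough steps that

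$$F=(\tilde BA)^{-1}-I\quad\text{satisfies}\quad\|F\|\le e^{-2w}/16.$$

The standard Chebyshev estimate shows that $C\sqrt\kappa(1+w)$ products suffice to apply $\tilde B$. Finally, with $t_i=1-\tau_i$ and $n_0=\lceil12H(X)\rceil$, set

$$\tilde x_i=\frac1{\ell_i(t_i)}\sum_{n<n_0}t_i^ny_n .$$

**Lemma 3.1.** *For any batch, this computation uses at most $C\sqrt\kappa(1+w)H(X)$ products, and $\|\tilde x_i-x_i\|\le\epsilon\|x_i\|$ for all $i\in X$.*

*Proof.* The count is immediate. Let $y(t)=\sum y_nt^n$. The generating function of the $\hat y_n$ is $(1-u)y$. Multiplying (2.4) by $(\tilde BA)^{-1}$ gives the identity of formal power series

$$P(t)y(t)=\sum_{i\in X}\ell_i(t)f_i,\qquad P(t)=I-M+(1-t)^2M+u(t)F. \tag{3.5}$$

Let $|t|<1$ and $\phi=1-t$. Since $1/(1-z)\le e^{2z}$,

$$\|u(t)F\|\le\frac{|\phi|^3}{16}\prod_{z\in Z}|\beta_z(t)|. \tag{3.6}$$

We have $\operatorname{Re}\phi^{-1}\ge1/2\ge|\phi|^2/8$ and $\operatorname{Re}\phi\ge|\phi|^2/2$. Both $M$ and $I-M$ are nonnegative, so

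$$\operatorname{Re}\,(\phi^{-1}P(t)v,v)_A\ge\big(|\phi|^2/8-|\phi|^2/16\big)\|v\|^2.$$

Consequently

$$\|P(t)^{-1}\|\le16|1-t|^{-3}. \tag{3.7}$$

This argument does not require $F$ and $M$ to commute. It shows that $y$ is holomorphic in the unit disc. Since $\ell_j(t_i)=0$ for $j\ne i$,

$$y(t_i)=\ell_i(t_i)P(t_i)^{-1}f_i.$$

We first compare $P(t_i)^{-1}f_i$ with $x_i$. For the points $z$ in (3.3) we have $d=d(\tau_i,z)\le1/3$, and therefore $\frac43d\le\sqrt d$. By (3.3) and (3.4), $\prod_z|\beta_z(t_i)|\le\epsilon^2$. Also $|\tau_i^2-\mu_i^2|\le\epsilon^2$. Thus (3.1), (3.6) and (3.7) give

$$\|P(t_i)^{-1}f_i-x_i\|\le(16\tau_i^{-3}+1)\epsilon^2\|x_i\|. \tag{3.8}$$

Next we bound the truncation error. On the circle $|t|=1-\tau_i/2$ we have $\|y(t)\|\le128s\sqrt\kappa\,\tau_i^{-3}$. Cauchy's estimate and the inequality $t_i/(1-\tau_i/2)\le1-\tau_i/2$ yield

$$\Big\|\sum_{n\ge n_0}t_i^ny_n\Big\|\le256s\sqrt\kappa\,\tau_i^{-4}e^{-6\tau_iH(X)}.$$

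By (3.2), $\log(1/d(\tau_i,\tau_j))\le4k(\tau_i,\tau_j)$ for $j\ne i$. Hence (3.4) gives $|\ell_i(t_i)|\ge e^{-4\tau_iH(X)}$. Since $\tau_iH(X)\ge L$, we obtain

$$\|\tilde x_i-P(t_i)^{-1}f_i\|\le256s\sqrt\kappa\,\tau_i^{-4}\epsilon^2.$$

Together with (3.8), $\tau_i\ge\sqrt g/2$ and $\|x_i\|\ge1/2$, this proves the lemma. ∎

Giving every node its own points of $Z$ would be too expensive for clustered nodes. The next lemma lets clusters share them, on all scales at once.

**Lemma 3.2.** *Every set $\Omega$ of indices can be partitioned into batches for which*

$$\sum(1+w)H(X)\le360L|\Omega|+33H(\Omega).$$

*Proof.* Write $H=H(\Omega)$ and $H_l=2^{-l}H$. For $a\ge1$, define the octave

$$\Omega_a=\{i\in\Omega:2^{-a-1}<\tau_i\le2^{-a}\}.$$

For $X\subset\Omega_a$, put $\Psi_X(\tau)=2^a\sum_{j\in X}k(\tau,\tau_j)$. Each summand is nonincreasing as $\tau$ moves away from $\tau_j$. Comparing with the nearest node on each side of $\tau$ gives

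$$\Psi_X(\tau)\le2\max_{i\in X}\Psi_X(\tau_i)\quad\text{for all }\tau>0. \tag{3.9}$$

*Layers.* Fix $a$. Starting from $X_0=\Omega_a$, define

$$Y_l=\{i\in X_l:\Psi_{X_l}(\tau_i)>H_l/2\},\qquad X_{l+1}=X_l\setminus Y_l.$$

By induction, $\Psi_{X_l}\le H_l$ at the nodes of $X_l$. It follows that $H(Y_l)\le2H_l$, and that $X_l$ is empty once $H_l<2^aL$. So the sets $Y_l$ partition $\Omega_a$.

Let $Y_l^+=Y_l\cup Y_{l+1}\cup Y_{l+2}$. For $i\in Y_l$, (3.9) gives

$$\Psi_{Y_l^+}(\tau_i)=\Psi_{X_l}(\tau_i)-\Psi_{X_{l+3}}(\tau_i)\ge H_l/4. \tag{3.10}$$

*Choice of $Z$.* For nonempty $Y_l$, put $\nu=20\cdot2^aL/H_l$. List the nodes of $Y_l^+$ in increasing order, and include the $r$th node in $Z$ with multiplicity $\lfloor r\nu\rfloor-\lfloor(r-1)\nu\rfloor$. An interval containing $m$ of these nodes then contains at least $\nu m-1$ points of $Z$.

The superlevel sets of $k(\tau_i,\cdot)$ are intervals. Integrating over the levels between $0$ and $L$ and using (3.10), we get

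$$\sum_{z\in Z}k(\tau_i,z)\ge\nu\sum_{j\in Y_l^+}k(\tau_i,\tau_j)-L\ge4L\qquad(i\in Y_l).$$

All these points lie in one octave, so $(Y_l,Z)$ is a batch. Its width satisfies $w_{a,l}\le20L|Y_l^+|/H_l$. Each index belongs to at most three sets $Y_l^+$, and hence

$$\sum_{a,l}w_{a,l}H_l\le60L|\Omega|. \tag{3.11}$$

*Merging.* Keep the batches with $w_{a,l}>1$. Each contributes at most $4w_{a,l}H_l$ to the sum in the lemma. For fixed $l$ and fixed parity of $a$, merge the others by successive unions, closing a union as soon as its width exceeds one. This gives at most $1+\sum_aw_{a,l}$ batches, each of width at most two.

Two nodes from different octaves of a merged batch have ratio $x=\min/\max<1/2$. Therefore $k(\tau_i,\tau_j)\le2\operatorname{artanh}x\le3\tau_i/\tau_j$, and

$$H(X)\le2H_l+3\sum_{j\in X}1/\tau_j.$$

Summing over all batches gives

$$\sum(1+w)H(X)\le6\sum_{a,l}w_{a,l}H_l+12\sum_lH_l+9\sum_{j\in\Omega}1/\tau_j .$$

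For the smallest node $\tau_*$ we have $k(\tau_*,\tau_j)\ge\tau_*/\tau_j$, so $\sum_j1/\tau_j\le H$. The lemma now follows from (3.11). ∎

## 4. Convergence analysis.

*Proof of the upper bound in Theorem 2.2.* Assign system $i$ to processor $i$ modulo $p$. Each processor receives at most $s/p+1$ systems. If $\mu_i>1/2$, then $B(A-\lambda_i)$ has condition number at most $4\kappa$, and the Chebyshev iteration solves that system with $C\sqrt\kappa L$ products.

Let $\Omega$ consist of the other indices of one processor. An interval containing $m$ nodes contains at most $m/p+1$ nodes of $\Omega$. Integration over the superlevel sets of $k$ gives

$$H(\Omega)\le2D/p+2L/\sqrt g .$$

By Lemmas 3.1 and 3.2, each processor performs at most $C\Phi_p$ products. ∎

*Proof of Theorem 2.1(a).* We continue to use energy norms. Computing the Ritz pairs takes $\lceil s/p\rceil$ rounds. With respect to $V=V^0\oplus W$, write

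$$A^{-1}=\begin{pmatrix}M_0&M_1^*\\M_1&M_W\end{pmatrix},\qquad M_0=\operatorname{diag}(1/\tilde\lambda_i).$$

Since $Q_s$ commutes with $A^{-1}$ and $\theta(V^0)\le\epsilon$,

$$\|M_1\|\le2\epsilon/\lambda_1,\qquad \|M_W\|\le1/\Lambda+\epsilon^2/\lambda_1 .$$

We also use the Ritz value estimate $0\le1-\lambda_i/\tilde\lambda_i\le\theta(V^0)^2$. This is [1, Lemma 3.1], whose proof does not use simplicity of the eigenvalues. Define the computable quantities

$$1/\Lambda'=1/\Lambda+2\epsilon^2/\tilde\lambda_1,\qquad g_i'=1-\tilde\lambda_i/\Lambda'.$$

Then $\|M_W\|\le1/\Lambda'$ and

$$|g_i'-g_i|\le6\epsilon^2\Lambda/\lambda_1\le3\omega\epsilon^2g. \tag{4.1}$$

*Reduction to (2.3).* Define $A_W$ on $W$ by $(A_Ww,w')=(Aw,w')$. Let $Q^\perp$ be the $A$-orthogonal projector onto $W$, and put $B_W=Q^\perp B(Q^\perp)^T|_W$, where the transpose refers to $(\cdot,\cdot)$. Then

$$A_W^{-1}=M_W,\qquad B_WA_W=Q^\perp BA|_W.$$

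Thus $(A_W,B_W)$ satisfies (1.1) and $A_W\ge\Lambda'I$. Because $AV^0$ is known, a product with $A_W$ or $B_W$ costs one product with $A$ or $B$. We solve (2.1) by Theorem 2.2 with tolerance $\epsilon^2$.

*Cost.* We must compare the value $D'$ for this problem with $D$. By (4.1), each $\log\mu_i$ changes by at most $\epsilon/2$. If $d(\mu_i,\mu_j)\le\epsilon$, the old value of $k$ is $L$ and the new one is at most $2L$.

Otherwise $y=|\log(\mu_i/\mu_j)|\ge2\epsilon$, and the old value is $\psi(y)=\log\coth(y/2)$. Since $\psi(y)\ge2e^{-y}$,

$$-\frac{\psi'(y)}{\psi(y)}\le\frac1{1-e^{-2y}}\le1+\frac1{2y}.$$

So the new value is at most $\psi(y-\epsilon)\le e\,\psi(y)$. Hence $D'\le CD$, and $C\Phi_p$ rounds suffice.

*Accuracy.* The space $V_s$ is the graph of an operator $\Gamma:V^0\to W$ with $\|\Gamma\|\le2\epsilon$. Its invariance under $A^{-1}$ means that $M_1+M_W\Gamma=\Gamma(M_0+M_1^*\Gamma)$. Therefore

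$$(I-\tilde\lambda_iM_W)\Gamma\tilde v_i=\tilde\lambda_iM_1\tilde v_i-\tilde\lambda_i\Gamma M_1^*\Gamma\tilde v_i .$$

Equation (2.1) is the same equation for $x_i$ without the last term. Since $\|(I-\tilde\lambda_iM_W)^{-1}\|\le2/g$,

$$\|\Gamma\tilde v_i-x_i\|\le16\omega\epsilon^3.$$

It follows that $\|x_i\|\le3\epsilon$ and $\|\tilde x_i-x_i\|\le3\epsilon^3$. Thus $V^1$ is the graph of an operator within $19\sqrt s\,\omega\epsilon^3\le\epsilon^2$ of $\Gamma$, which gives $\theta(V^1)\le\epsilon^2$. ∎

*Proof of Corollary 2.1.* For fixed eigenvalues, $D=L\max_i(m_i/\sqrt{g_i})+O(1)$ as $\epsilon\to0$. The lower bound follows from Theorem 2.1(b), proved in Section 5, with $\sqrt\epsilon$ in place of $\epsilon$.

For the upper bound, let $\epsilon_0=\omega^{-C_0}$. A step of inverse subspace iteration multiplies the tangent of the largest angle to $V_s$ by at most $\lambda_s/\Lambda$. A bounded number of such steps, with Chebyshev solves of a fixed sufficient accuracy, therefore gives $\theta\le\epsilon_0^2$. The cost of this phase is independent of $N$ and $\epsilon$.

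Let $j$ be the largest integer with $\epsilon^{2^{-j}}\le\epsilon_0$. Apply Theorem 2.1(a) successively with tolerances $\epsilon^{2^{-j}},\dots,\epsilon^{1/2}$. The corresponding values of $L$ sum to at most $\log(1/\epsilon)$, and the $O(1)$ terms sum to $O(\log L)$. ∎

To find an initial subspace we use one Krylov sequence of $K_\sigma=B(A-\sigma)$. This operator is symmetric in the $B^{-1}$ inner product. By (1.1) and the minimax principle, its ordered eigenvalues satisfy

$$e_j(\sigma)=\vartheta_j(\sigma)(1-\sigma/\lambda_j),\qquad1-\gamma\le\vartheta_j(\sigma)\le1+\gamma. \tag{4.2}$$

For $\lambda_s<\sigma<\Lambda$, exactly $s$ of them are negative. These may coincide even when the $\lambda_j$ are distinct, and then one sequence would not find them all. A random choice of $\sigma$ avoids this. Let $[\sigma_1,\sigma_2]$ be the middle third of $[\lambda_s,\Lambda]$.

**Lemma 4.1.** *Let $\lambda_1<\dots<\lambda_s$. There is $\delta>0$, depending only on these numbers, $\Lambda$ and $\gamma$, with the following property. For every admissible $(V,A,B)$ and $\sigma$ uniform in $[\sigma_1,\sigma_2]$, the numbers $e_1(\sigma),\dots,e_s(\sigma)$ are pairwise at least $\delta$ apart with probability at least $9/10$.*

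*Proof.* Otherwise there is a sequence of problems for which the assertion fails with $\delta\to0$. Since $\|B\|_{B^{-1}}\le2/\lambda_1$, the functions $e_1,\dots,e_s$ are uniformly bounded and Lipschitz on $[0,\Lambda]$. Pass to uniform limits along a subsequence and keep the same names. The limits satisfy (4.2).

Let $\Sigma$ be the set of $\sigma\le\sigma_2$ at which two of the limits are equal and negative. This set has positive measure and lies in $(\lambda_1,\sigma_2]$. Let $\sigma_*$ be its least accumulation point. For some $j$, we have $e_j=e_{j+1}<0$ on a sequence of distinct points tending to $\sigma_*$. Their common value $e_*$ at $\sigma_*$ cannot be zero, by (4.2) and $\lambda_j\ne\lambda_{j+1}$. So $e_*<0$.

Consider all indices whose limit at $\sigma_*$ equals $e_*$. Far along the sequence of problems, this group of eigenvalues of $K_{\sigma_*}$ lies at a fixed positive distance from the rest of the spectrum. Its Riesz projector is therefore holomorphic in $\sigma$ on a complex disc about $\sigma_*$ of fixed radius [5, Chapter II]. The discriminant of the group is holomorphic and uniformly bounded there.

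By Montel's theorem, the limiting discriminant is holomorphic. Its zeros accumulate at $\sigma_*$, so it vanishes identically. Hence $\Sigma$ contains an interval to the left of $\sigma_*$, a contradiction. ∎

*Proof of the upper bound in Theorem 2.3.* Choose $\sigma$ as in Lemma 4.1 and put $x=BG$, where $G$ is an independent standard Gaussian vector. Let $w_1,\dots,w_s$ be $B^{-1}$-orthonormal eigenvectors of $K_\sigma$ for its negative eigenvalues. The coefficient of $w_i$ in $x$ is $(G,w_i)$, whose variance is

$$(w_i,w_i)\ge(Aw_i,w_i)/\sigma\ge(1-\gamma)/\Lambda.$$

Also $\mathbb E\|x\|_{B^{-1}}^2\le2N/\lambda_1$. By (4.2), the negative eigenvalues are at most $-(1-\gamma)g/3$, and the others lie in $[0,1+\gamma]$.

With $T_n$ the Chebyshev polynomial, consider

$$T_n\Big(I-\frac{2K_\sigma}{1+\gamma}\Big)\prod_{j\le s,\ j\ne i}(K_\sigma-e_j)\,x .$$

With probability at least $1/2$, for every $i$ a multiple of this vector differs from $w_i$ by at most $C'\sqrt N\exp(-cn\sqrt{g/\kappa})$ in the $B^{-1}$ norm. Here $C'$ depends only on the fixed data.

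The Rayleigh quotient of $A$ is at most $\sigma_2$ on the span of the $w_i$. Hence, for $n=C\sqrt{\kappa/g}\log N+O(1)$, the Krylov space of $K_\sigma$ and $x$ of order $n+s$ contains an $s$-dimensional subspace on which it is at most $\sigma_3=(\sigma_2+\Lambda)/2$. The Rayleigh–Ritz method finds such a subspace $V^0$. For $v\in V^0$,

$$\|v\|_A^2/\sigma_3\le(v,v)\le\|Q_sv\|_A^2/\lambda_1+\|v\|_A^2/\Lambda .$$

So $\theta(V^0)$ is bounded away from one independently of $N$. Corollary 2.1 completes the proof. ∎

## 5. Lower bounds.

Unmarked norms in this section are Euclidean. Let $J_0=\frac14\operatorname{tridiag}(-1,2,-1)$ have order $n$, so that $0<J_0<I$. It acts on $\mathbb R^{n\times m}$ by left multiplication. Let $b_i$ be the matrix whose only nonzero entry is a one in the first row and $i$th column. Put $J=UJ_0U^T$, where $U$ is Haar distributed among the orthogonal maps of $\mathbb R^{n\times m}$ that fix $b_1,\dots,b_s$.

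Given $a_1,\dots,a_s>0$, set

$$x_i=(J+a_i)^{-1}b_i,\qquad q_i=\exp(-2\operatorname{arsinh}\sqrt{a_i}),\qquad\eta=\sqrt\epsilon/5 .$$

**Lemma 5.1.** *Let $\epsilon\le1/9$, $n>T+1$, $m\ge4sn(T+s)$, and $2q_i^n(1-q_i)^{-2}\le\eta$ for all $i$. Suppose that an algorithm performs at most $T$ products with $J$ in at most $R$ rounds. Suppose that, with probability at least $1/2$, it returns vectors with $\|\tilde x_i-x_i\|\le\eta\|x_i\|$ for all $i$. Then, for every $i$,*

$$R+1\ge\frac{L}{4\sqrt{a_i}},\qquad T+s\ge\frac1{16\sqrt{a_i}}\sum_{j=1}^sk(\sqrt{a_i},\sqrt{a_j}). \tag{5.1}$$

*Proof.* By averaging, we may fix the algorithm's own random choices. Treat its outputs as $s$ further queries, which are not answered.

*Step 1: revealing $U$.* In each round, process all queries first and then all answers. Let $Y$ be the span of the $b_i$ and of the vectors processed so far. We reveal $U^T$ only on $Y$. Conditionally, its restriction to $Y^\perp$ is a Haar distributed isometry onto $(U^TY)^\perp$.

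The component of a new query in $Y^\perp$ is therefore mapped to a uniformly distributed direction of $(U^TY)^\perp$. We generate this direction by projecting a new standard Gaussian matrix $G_t$ onto that space. In this way we obtain independent Gaussian matrices $G_1,\dots,G_{T+s}$. The image $z_t$ under $U^T$ of the $t$th query is a linear combination of the $b_i$, the Gaussian matrices, and the matrices $J_0z_{t'}$ from earlier rounds.

*Step 2: removing the Gaussian matrices.* Let $\Pi$ be the orthogonal projector of $\mathbb R^m$ onto the span of all their rows. Let $E$ consist of the first $s$ columns of the identity. By rotation invariance,

$$\mathbb E\|\Pi E\|_F^2=sn(T+s)/m\le1/4 .$$

So $\|\Pi E\|^2\le3/4$ with probability at least $2/3$. Fix an outcome for which this holds and the algorithm succeeds. The matrix

$$E'=(I-\Pi)E\big(E^T(I-\Pi)E\big)^{-1}$$

satisfies $E^TE'=I$, $G_tE'=0$ and $\|E'\|\le2$. Right multiplication by $E'$ commutes with $J_0$.

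Identify $\mathbb R^{n\times s}$ with the $\mathbb R^s$-valued polynomials in $\zeta$ of degree less than $n$, inside the Hardy space $H^2$. Let $\mathcal K_0$ be the constants, and let

$$\mathcal K_t=\mathcal K_{t-1}+\operatorname{span}\{J_0z_tE'\}.$$

By Step 1, $z_tE'\in\mathcal K_{t-1}$. The final space $\mathcal K$ has dimension at most $T+s$ and consists of polynomials of degree at most $R$. It contains every $(U^T\tilde x_i)E'$.

Let $S$ denote multiplication by $\zeta$, and put $\chi_q=(1-q\zeta)^{-1}$. For $q=q_i$,

$$\tfrac14(2-S-S^*)+a_i=\frac{1+q^2-q(S+S^*)}{4q},\qquad\big(1+q^2-q(S+S^*)\big)\chi_q=1 .$$

The truncation of $\chi_q$ solves the $n\times n$ section of the last equation with residual of norm $q^{n+1}$. The inverse of that section has norm at most $(1-q)^{-2}$. By the hypothesis on $n$, $(U^Tx_i)E'/(4q_i)$ is within $\eta\|\chi_{q_i}\|$ of $\chi_{q_i}\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector. Also $\|(U^Tx_i)E'\|=\|x_i\|$. Hence

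$$\operatorname{dist}(\chi_{q_i}\mathbf e_i,\mathcal K)\le\big(\eta+2\eta(1+\eta)\big)\|\chi_{q_i}\|\le\sqrt\epsilon\,\|\chi_{q_i}\|. \tag{5.2}$$

The degree bound shows that this distance is at least $q_i^{R+1}\|\chi_{q_i}\|$. Since $\log(1/q_i)\le2\sqrt{a_i}$, the first inequality in (5.1) follows.

*Step 3: an inner function.* We claim that $\mathcal K_t=(\Theta_tH^2)^\perp$ for a polynomial matrix $\Theta_t$ that is unitary on the unit circle and has determinant $\zeta^{\dim\mathcal K_t}$. For $t=0$, take $\Theta_0=\zeta I$.

Assume the claim for $t-1$. Then $\mathcal K_{t-1}$ is invariant under $S^*$. Since $n>T+1$, $J_0$ acts on it as $(2-S-S^*)/4$. Thus $\mathcal K_t$ is obtained by adjoining $Sy$ for some $y\in\mathcal K_{t-1}$, and $S^*\mathcal K_t\subset\mathcal K_{t-1}$.

If the dimension increases, write a unit vector of $\mathcal K_t\ominus\mathcal K_{t-1}$ as $\Theta_{t-1}h$. Its image under $S^*$ is orthogonal to $\Theta_{t-1}H^2$. So $h$ is orthogonal to $\zeta H^2$ and is therefore constant. The claim follows with

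$$\Theta_t=\Theta_{t-1}(I-hh^T+\zeta hh^T).$$

*Step 4: a determinant estimate.* Let $\Theta$ correspond to $\mathcal K$. The projection of $\chi_q\mathbf e$ onto $\Theta H^2$ is $\chi_q\Theta\,\Theta(q)^T\mathbf e$. Therefore (5.2) says that $\|\Theta(q_j)^T\mathbf e_j\|\le\sqrt\epsilon$.

The function $\Theta(\zeta)^T\mathbf e_j$ maps the disc into the unit ball. The Schwarz–Pick lemma, applied to its inner products with unit vectors, gives

$$\|\Theta(q_i)^T\mathbf e_j\|\le\frac{\sqrt\epsilon+\rho}{1+\sqrt\epsilon\,\rho},\qquad \rho=\frac{|q_i-q_j|}{1-q_iq_j}. \tag{5.3}$$

A direct calculation shows that

$$\rho=d\Big(\sqrt{\tfrac{a_i}{1+a_i}},\sqrt{\tfrac{a_j}{1+a_j}}\Big)\le d(\sqrt{a_i},\sqrt{a_j}).$$

Put $b=L/2$ and $y=\log(1/\rho)$. The negative logarithm of the bound in (5.3) is

$$\log\cosh\frac{b+y}2-\log\cosh\frac{b-y}2 .$$

This function vanishes at $y=0$ and increases. On $[0,b]$ its derivative is at least $\frac12\tanh(b/2)\ge\frac14$. It is therefore at least $k(\sqrt{a_i},\sqrt{a_j})/8$. Hadamard's inequality now yields

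$$q_i^{T+s}\le|\det\Theta(q_i)|\le\exp\Big(-\frac18\sum_jk(\sqrt{a_i},\sqrt{a_j})\Big),$$

which proves the second inequality in (5.1). ∎

*Proof of Theorem 2.1(b) and of the lower bound in Theorem 2.2.* Put $\kappa'=(1+\gamma^2)/(1-\gamma^2)$. Then $\kappa'\le\kappa$, and $\kappa'-1\ge\kappa/64$ because $\gamma\ge1/10$. For a parameter $\Lambda_*\ge\Lambda$, let

$$A_2=\Lambda_*\big(I+(\kappa'-1)J\big),\qquad B_2=\frac{1-\gamma^2}{\Lambda_*}I,\qquad a_i=\frac{1-\lambda_i/\Lambda_*}{\kappa'-1}.$$

The spectrum of $B_2A_2$ lies in $[1-\gamma^2,1+\gamma^2]$, and $A_2-\lambda_i$ is a multiple of $J+a_i$. An algorithm for Theorem 2.2, applied to $(A_2,B_2)$, solves the problem of Lemma 5.1, since $\sqrt\kappa\epsilon\le\eta$. We show that an algorithm for Theorem 2.1 does so too.

*The eigenproblem.* Put $\delta=\epsilon g/2$, $c_i=\delta\sqrt{\lambda_i\Lambda_*}$ and $z_i=c_i(A_2-\lambda_i)^{-1}b_i$. On $V=\mathbb R^s\oplus\mathbb R^{n\times m}$ define

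$$A=\begin{pmatrix}\operatorname{diag}(\lambda_i+c_i(b_i,z_i))&-A_1^T\\-A_1&A_2\end{pmatrix},\qquad A_1\mathbf e_i=c_ib_i,$$

$$B=\operatorname{diag}(1/\lambda_i)\oplus B_2,\qquad V^0=\mathbb R^s.$$

For every function $f$, $(b_i,f(J)b_j)$ vanishes when $i\ne j$ and is independent of $U$ when $i=j$. Thus the vectors $\mathbf e_i+z_i$ are eigenvectors of $A$ with eigenvalues $\lambda_i$. The minimax principle gives $\lambda_{s+1}\ge\Lambda_*$. A product with $A$ costs one product with $J$, and $B$ is explicit.

Let $A_0=\operatorname{diag}(\lambda_i)\oplus A_2$, with energy norm $\|\cdot\|_0$. We have $c_i(b_i,z_i)\le\delta^2\lambda_i/g\le\delta\lambda_i$. The off-diagonal blocks contribute at most $\delta\|v\|_0^2$ in absolute value to $(Av,v)$. Hence

$$(1-2\delta)A_0\le A\le(1+2\delta)A_0 .$$

Since $4\delta\le\gamma(1-\gamma)$, (1.1) holds. The space $V_s$ is the graph of $\Gamma:\mathbf e_i\mapsto z_i$. The $z_i$ are mutually $A_2$-orthogonal and $\|z_i\|_0\le\delta\sqrt{\lambda_i}/g$. Thus $\|\Gamma\|_0\le\epsilon/2$, and $\theta(V^0)\le\epsilon$.

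*Recovering the solutions.* Suppose that $\theta(\tilde V)\le\epsilon^2$, and let $\xi+y\in\tilde V$ with $\xi\in\mathbb R^s$. Its distance to $V_s$ in $\|\cdot\|_0$ is at most $2\epsilon^2\|\xi+y\|_0$. Therefore

$$\|y-\Gamma\xi\|_0\le3\epsilon^2\|\xi+y\|_0\le3\epsilon^2\big(2\|\xi\|_0+\|y-\Gamma\xi\|_0\big),$$

and $\|y-\Gamma\xi\|_0\le7\epsilon^2\|\xi\|_0$. So $\tilde V$ is a graph over $\mathbb R^s$, and its elements $\mathbf e_i+\tilde z_i$ can be read off without products. They satisfy

$$\|\tilde z_i-z_i\|\le7\epsilon^2\sqrt{\lambda_i/\Lambda_*},\qquad\|z_i\|\ge\delta\sqrt{\lambda_i/\Lambda_*}\,/\kappa.$$

The relative error is at most $14\epsilon\kappa/g\le\eta$, as required.

*Conclusion.* Apply Lemma 5.1 with $T=pR$. The choice $\Lambda_*=\Lambda$ gives

$$R+1\ge\frac{\sqrt\kappa L}{32\sqrt g},\qquad pR+s\ge\frac{\sqrt\kappa D}{128}.$$

For large $\Lambda_*$, all the numbers $k(\sqrt{a_i},\sqrt{a_j})$ equal $L$, and we get

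$$pR+s\ge\sqrt\kappa\,sL/128 .$$

By (2.6), the last inequality implies $pR\ge s$, and in particular $R\ge1$. The additive terms can therefore be absorbed, and $R\ge c\Phi_p$. ∎

*Proof of the lower bound in Theorem 2.3.* In the preceding proof we may assume $R\le\Phi_p$. For fixed data, the problems used there then have dimension $O(L^3)\le N$. Taking $\sqrt\epsilon$ in place of $\epsilon$ gives

$$R\ge c\sqrt\kappa\,(g^{-1/2}+s/p)L.$$

It remains to show that $R\ge c\sqrt{\kappa/g}\log N$. We may assume $R=O(\log N)$. Take $n=R+1$ and $m=\lfloor(N-s)/n\rfloor$. On $\mathbb R\oplus\mathbb R^{n\times m}$ consider

$$\hat A=\lambda_s\oplus\hat A_2,\qquad \hat A_2=\Lambda+(\kappa\lambda_s-\Lambda)J_0,\qquad\hat B=(1-\gamma)\lambda_s^{-1}I.$$

This pair satisfies (1.1). The hypotheses on $g$ and $\gamma$ give

$$0<a:=\frac{\Lambda-\lambda_s}{\kappa\lambda_s-\Lambda}\le\frac{11g}\kappa.$$

Conjugate $\hat A$ by a Haar orthogonal map of the whole space. Append $s-1$ known coordinates on which $A=\lambda_i$ and $B=1/\lambda_i$.

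By Step 1 of Lemma 5.1, the hidden part of any vector in the output subspace is, before rotation, of the form $\sum_{t\le pR+s}P_t(\hat A)G_t$. Here the $G_t$ are independent Gaussian vectors and the polynomials $P_t$ have degree at most $R$. For large $N$, the following two events hold together with probability at least $3/4$:

- The squared first coordinates of the $G_t$ sum to at most $10(pR+s)$.
- The $n(pR+s)=O(\log^2N)$ rows of their matrix parts have Gram matrix at least $(m/4)I$.

Expand $P_t(\Lambda+(\kappa\lambda_s-\Lambda)x)$ in the Chebyshev polynomials of the second kind $U_j(1-2x)$. Let $\alpha^2$ be the sum of the squares of all coefficients, over all $t$. The matrices $U_j(I-2J_0)$, $j<n$, map the first coordinate vector to the standard basis. Hence the matrix part of the hidden vector has squared norm at least $m\alpha^2/4$.

Since $U_j(1+2a)\le(j+1)e^{2j\sqrt a}$, the square of its first coordinate is at most $10(pR+s)(R+1)^3e^{4R\sqrt a}\alpha^2$. A successful output contains a vector whose first hidden coordinate is nonzero and at least as large as the norm of its matrix part. Thus

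$$m/4\le10(pR+s)(R+1)^3e^{4R\sqrt a}.$$

For large $N$ this gives $R\ge c\sqrt{\kappa/g}\log N$, and the theorem follows. ∎
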